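# SPARSE CLUSTERING OF GAUSSIAN MIXTURES WITH UNKNOWN COMMON COVARIANCE AT THE STATISTICAL-QUERY LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse k-means can mistake correlated noise for clusters. We ask how many observations an efficient method needs when the noise covariance is unknown. The data follow a $p$-dimensional Gaussian mixture with an arbitrary common covariance, at most $K_0$ components and weights at least $\pi_0$, where $K_0$ and $\pi_0$ are fixed. Let $q$ be the size of the largest Gauss–Hermite rule with at most $K_0$ nodes and no weight below $\pi_0$. Suppose the clusters are separated by a fixed amount along linear combinations of effective sparsity $s$. We give polynomial-time algorithms that need $O(\min(s^2,p)^q\ln p)$ observations and no initial value. They estimate the centres at the entrywise rate available with labels. They select exactly the relevant features if the clusters explain a fraction $C\ln p/n$ of the variance of each. When the separation is also bounded above, their error is within any fixed margin of an oracle's. In the worst case over these models, statistical-query algorithms and low-degree tests cannot lower the exponent $q$, although exhaustive search clusters with $O(s\ln p)$ observations.

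**Key words and phrases:** Cumulants, feature selection consistency, Gauss–Hermite quadrature, high-dimensional data clustering, statistical queries.

## 1. Introduction

In high-dimensional clustering, the group structure is often carried by a few features. Witten and Tibshirani (2010) search for them by maximizing a weighted between-cluster sum of squares. Chang et al. (2018) introduced a hard-thresholding version, $\ell_0$-k-means, and studied it in a Gaussian mixture with arbitrary noise correlations. They proved that its maximizer retains all $p^*$ relevant features, under a condition that forces each of them to have between-cluster variance at least $192p^{*2}\ln K$. They left feature selection consistency open, and their guarantee concerns a global optimum that their algorithm need not find. Behind both issues is a more basic question: with weak features and unknown correlations, when can any efficient method find the clusters and the features?

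For identity covariance much is known. With $s$ relevant features and constant separation, about $s\ln p$ observations suffice in principle, and efficient methods need about $s^2$ in the sparse regime (Löffler, Wein and Bandeira (2022); Even, Giraud and Verzelen (2025)).

For unknown covariance, the sparse theory mostly concerns two components. Verzelen and Arias-Castro (2017) obtained detection and selection rates for a sparse mean difference. Their coordinatewise moment tests already exhibit the order $s^4\ln p$ in the symmetric case. Azizyan, Singh and Wasserman (2015) gave an efficient clustering method for a sparse discriminant, using about $s^6\ln p$ observations. The EM algorithm of Cai, Ma and Zhang (2019) has optimal rates, given a good initial value. For three or more clusters, we know of no earlier determination of the exponent of $s$.

Without sparsity, two balanced clusters can be found from about $p^2$ observations (Davis, Díaz and Wang (2021)). For well-separated mixtures with weights at least $\pi_0$, work begun by Buhai and Steurer (2023) led to the bound $p^{O(\ln(1/\pi_0))}$ (Anderson et al. (2024)). Statistical-query lower bounds are due to Diakonikolas, Kane and Stewart (2017) and Diakonikolas et al. (2025). These results determine the exponent of $p$ up to a constant factor.

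In this paper we determine the exponent exactly, in both the sparse and the dense regime, for every fixed bound on the number of clusters and on their weights. Up to logarithmic factors, the sample size is
$$\min(s^2,p)^q,$$
where $q$ can be read from a table of Gauss–Hermite weights. The upper bounds require a fixed separation along an $s$-sparse subspace and put no other condition on the means or the covariance. The lower bounds hold for statistical-query algorithms and low-degree tests; they are not unconditional statements about polynomial time. For two clusters the sparse bound is $s^4\ln p$, and it remains $s^4\ln p$ whenever all weights exceed $1/6$.

The main new tool is a linear-time elimination procedure that estimates the *span* of the centres without estimating the centres. This matters because the worst-case rate for the centres of a $K$-component mixture with unknown variance is $n^{-1/(4K)}$, even in one dimension (Wu and Yang (2020)). We obtain the span at the rate $(\ln p/n)^{1/(4q)}$, and $q=O(\ln(1/\pi_0))$ can be far smaller than $K$. The lower bounds adapt the construction of Diakonikolas, Kane and Stewart (2017). Our upper bounds show that this construction is the worst case.

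Section 2 presents the model, the algorithms and the theorems. Section 3 evaluates the exponent in examples, and Section 4 concludes. All proofs are in the Supplementary Materials that follow.

## 2. Sparse Clustering with Unknown Covariance

### 2.1. Existing sparse clustering framework

Let $a_j(\mathcal C)$ be the between-cluster sum of squares of feature $j$ under a partition $\mathcal C$. The $\ell_0$-k-means problem is
$$\max_{\mathcal C,\ |S|\le s}\ \sum_{j\in S}a_j(\mathcal C).\tag{2.1}$$
This criterion rewards correlation. Let $n\to\infty$ with $s$ large and fixed. On $s$ copies of one standard normal noise feature, splitting by sign gives the value $(2/\pi+o(1))ns$. On $s$ relevant features with independent noise and bounded total separation, every partition gives $O(n)$. So more data do not help, and we need a different measure of the between-cluster variation of a feature.

**Data Generation Model.** We observe $n$ independent copies of
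$$\mathbf x=\mu_z+\xi\in\mathbb R^p,\qquad \mathbb P(z=k)=\pi_k,\quad k=1,\dots,K,\qquad \xi\sim\mathcal N(0,\Sigma),\tag{2.2}$$
where $\xi$ is independent of $z$. We assume $2\le K\le K_0$ and $\pi_k\ge\pi_0$, with $K_0$ and $\pi_0$ fixed and known. The number $K$, the weights, the centres and the positive semidefinite matrix $\Sigma$ are unknown. Constant features are discarded. Unlike Chang et al. (2018), we do not assume $\Sigma_{jj}=1$.

Put $\sigma_j^2=\mathrm{Var}(\mu_{zj})/\mathrm{Var}(x_j)$. The relevant features are $S^*=\{j:\sigma_j>0\}$.

Let $\mathcal H$ be the space of variables $f=\beta^\top(\mathbf x-\mathbb E\mathbf x)$, with norm $\|f\|^2=\mathbb Ef^2$. We call $\bar f=\mathbb E(f\mid z)$ the *profile* of $f$. It belongs to the $(K-1)$-dimensional space $\mathcal E$ of centred functions of $z$, and $\|\bar f\|^2$ is the between-cluster variance of $f$.

### 2.2. Cumulant elimination

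Write $\kappa_m(f)$ for the $m$th cumulant of $f$, and $\kappa_m(f;h)$ for the joint cumulant of $m-1$ copies of $f$ and one copy of $h$. Cumulants add over independent summands, and Gaussian cumulants above order two vanish. Hence, whatever $\Sigma$ is,
$$\kappa_m(f;h)=\kappa_m(\bar f;\bar h),\qquad m\ge3.\tag{2.3}$$

The number of cumulants we need is governed by quadrature. The $r$-point Gauss–Hermite rule is the distribution on the zeros of the Hermite polynomial $\mathrm{He}_r$ that has the first $2r-1$ moments of $\mathcal N(0,1)$. Let $\omega_r$ be its smallest weight, and define
$$q=\max\{r\le K_0:\ \omega_r\ge\pi_0\}.\tag{2.4}$$
Since $\omega_2=1/2$, we have $q\ge2$.

Fix a failure probability $\alpha\in(0,1/2]$ and put $L=\ln(p/\alpha)$. The sample is divided into a bounded number of equal batches. The first batch is used to divide each feature by $\sqrt2$ times its sample standard deviation. A cumulant estimate $\hat\kappa$ is the median of the empirical cumulants on $\lceil CL\rceil$ blocks of one batch.

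**Algorithm 1** Cumulant elimination

1. Set $f_j=x_j$ for $j=1,\dots,p$.
2. For $t=1,\dots,K_0-1$, take a fresh batch and do the following.
   - Choose $i\le p$ and $3\le m\le2q$ to maximize $|\hat\kappa_m(f_i)|^{1/m}$.
   - Compute $\hat\lambda_j=\hat\kappa_m(f_i;f_j)$ for all $j$, and choose $i'$ to maximize $|\hat\lambda_{i'}|$.
   - Set $h_t=f_{i'}$ and $\gamma_{jt}=\hat\lambda_j/\hat\lambda_{i'}$, with $0/0=0$.
   - Replace each $f_j$ by $f_j-\gamma_{jt}h_t$.
3. Output the $p\times(K_0-1)$ matrix $\Gamma=(\gamma_{jt})$.

The algorithm costs $O(np)$ operations. It performs Gaussian elimination on the unobserved matrix of profiles, and each round removes one dimension. Ratios of joint cumulants go back to Geary (1942). The pivoting resembles cross approximation (Bebendorf (2000)), and the search for a non-Gaussian subspace is that of Blanchard et al. (2006).

Given $\Gamma$, the search for discriminating directions is convex. Let $\hat T$ be the sample covariance of the rescaled features, and put
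$$\mathcal B=\{\beta:\ \|\beta\|_1\le2\sqrt s,\ \ \beta^\top\hat T\beta\le1\}.\tag{2.5}$$
This is an $\ell_2/\ell_1$ constraint in the geometry of the data, of the kind used with labels by Fan, Feng and Tong (2012).

**Algorithm 2** Clustering and feature selection

1. Run Algorithm 1.
2. Maximize $u^\top\Gamma^\top\beta$ over $\mathcal B$ for a bounded number of vectors $u$. Let $\hat{\mathcal A}\subset\mathcal H$ be spanned by the resulting linear functions.
3. Whiten the variables in $\hat{\mathcal A}$, add a little Gaussian noise, and fit a Gaussian mixture. Let $\hat\psi$ be its Bayes rule.
4. Choose a linear function that separates the fitted centres. Estimate the centres $\hat\mu_{kj}$ of each feature from its joint cumulants with that function. Obtain $\hat S$ by hard thresholding the estimated between-cluster variances.

Steps 2 to 4 are specified fully in Sections S3 and S4. They involve a bounded number of convex programs and searches in bounded dimension, so the running time is polynomial.

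### 2.3. Theory

Constants $C$ and $c$ depend only on $K_0$, $\pi_0$ and, where these appear, $\Delta$ and $\epsilon$. The first result needs neither sparsity nor separation.

**Theorem 1.** *Under (2.2), if $n\ge CL$, then with probability at least $1-\alpha$ the output of Algorithm 1 satisfies, in the rescaled coordinates,*
$$\max_k\ \min_u\ \|\mu_k-\mathbb E\mathbf x-\Gamma u\|_\infty\le C(L/n)^{1/(4q)}.$$

For a possibly randomized rule $\psi$, let $\mathrm{err}(\psi)$ be its misclassification probability on a new observation, minimized over relabellings. For a subspace $\mathcal A\subset\mathcal H$, let $R(\mathcal A)$ be the Bayes error of an oracle that knows all parameters and observes the variables in $\mathcal A$.

**Definition 1.** *Let $s,\Delta\ge1$. A subspace $\mathcal A\subset\mathcal H$ is*

- *$s$-sparse if each $f\in\mathcal A$ has a coefficient vector with $\sum_j|\beta_j|\,\mathrm{sd}(x_j)\le\sqrt s\,\|f\|$;*
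- *$\Delta$-separating if, for each $k\ne l$, it contains an $f$ with $\|f\|=1$ and $|\bar f(k)-\bar f(l)|\ge1/\Delta$;*
- *$\Delta$-regular if it is $\Delta$-separating and $\|\bar f\|\le\Delta\|f-\bar f\|$ for all $f\in\mathcal A$.*

The span of a set $S$ of features is $(|S|/\gamma)$-sparse if their correlation matrix has smallest eigenvalue at least $\gamma$. It is regular if the Mahalanobis distances between the centres on $S$ are bounded away from zero and infinity. One may take $S=S^*$. One may instead take $\mathcal A$ to be the span of sparse Fisher discriminants, in which case the means may be dense and $R(\mathcal A)$ is the full Bayes error. The algorithm is given $s$, $\Delta$ and $\epsilon$, but not $\mathcal A$.

**Theorem 2.** *Fix $\Delta$ and $\epsilon>0$. Under (2.2), suppose that some subspace $\mathcal A$ is $s$-sparse and $\Delta$-separating, and that*
$$n\ge Cs^{2q}L.$$
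*With probability at least $1-\alpha$, Algorithm 2 finds the correct $K$ and, after relabelling:*

*(i) $|\hat\mu_{kj}-\mu_{kj}|\le C\,\mathrm{sd}(x_j)\sqrt{L/n}$ for all $k$ and $j$;*

*(ii) $\{j:\sigma_j^2\ge CL/n\}\subset\hat S\subset S^*$;*

*(iii) $\mathrm{err}(\hat\psi)\le R(\mathcal A)+\epsilon$, provided $\mathcal A$ is $\Delta$-regular.*

The rate in (i) is that of the within-cluster sample means when the labels are known. With $\alpha=1/p\to0$, part (ii) gives feature selection consistency as soon as $\min_{j\in S^*}\sigma_j^2\ge C\ln p/n$. The noise features may be arbitrarily correlated with each other and with the relevant ones.

When $s^2>p$, a spectral method is better. We use unfolded Hermite tensors, as Damian, Lee and Bruna (2025) do for multi-index regression. Dudeja and Hsu (2024) treat a single non-Gaussian direction with known covariance.

**Theorem 3.** *Fix $\Delta$, $\epsilon$ and $\alpha$. Under (2.2), suppose that some subspace $\mathcal A$, sparse or not, is $\Delta$-separating. If $n\ge Cp^q\ln(ep)$, where $C$ also depends on $\alpha$, then a polynomial-time algorithm achieves all the conclusions of Theorem 2.*

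We turn to lower bounds. A *statistical-query algorithm with sample size $n$* (Feldman et al. (2017)) adaptively submits functions $\phi:\mathbb R^p\to[0,1]$. If $b=\mathbb E\phi(\mathbf x)$, any answer within $\max\{1/n,\sqrt{b(1-b)/n}\}$ of $b$ is valid.

**Theorem 4.** *Fix $\epsilon,A>0$. There are constants $\Delta,c>0$ with the following property. For all integers $1\le s\le p$ there is a prior on models (2.2), each of which has*

- *exactly $s$ relevant features, all with $\sigma_j^2\ge1/(2s)$;*
- *a covariance matrix with eigenvalues in $[c,1]$;*
- *an $s$-sparse, $\Delta$-regular subspace $\mathcal A$ with $R(\mathcal A)\le\epsilon$.*

*Put $N=\min(s^2,p)$ and let $p\to\infty$.*

*(i) Suppose $n\le c(N/\ln^2p)^q$. For every statistical-query algorithm making at most $p^A$ queries, there are valid answers under which, with probability tending to one, its rule satisfies $\mathrm{err}(\hat\psi)\ge1-\max_k\pi_k-o(1)$. If $p\ge2s$, then also $\hat S\ne S^*$ with probability tending to one.*

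*(ii) Suppose $n=o((N/D^2)^q)$. Every polynomial $P$ of degree at most $D$ in the data satisfies $|\mathbb E_1P-\mathbb E_0P|\le o(1)\sqrt{\mathrm{Var}_0P}$, where $1$ refers to the prior and $0$ to $\mathcal N(0,I_p)$ data.*

The error in (i) is that of putting every observation in one cluster. The obstruction is computational, as the last result shows.

**Corollary 1.** *If $\mathcal A$ is $s$-sparse and $\Delta$-regular, and $n\ge C\{s\ln(2p)+\ln(1/\alpha)\}$, then an exhaustive procedure achieves $\mathrm{err}(\hat\psi)\le R(\mathcal A)+\epsilon$ with probability at least $1-\alpha$.*

## 3. Evaluation of the Exponent

The first Gauss–Hermite weights are $\omega_2=1/2$, $\omega_3=1/6$, $\omega_4\approx0.0459$ and $\omega_5\approx0.0113$. They decay exponentially, so $q=O(\ln(1/\pi_0))$. Table 1 lists the resulting sample sizes.

Table 1. Sufficient sample sizes, up to constants, when $K_0$ is at least the listed value of $q$.

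| Bound on the weights | $q$ | Theorem 2 | Theorem 3 |
|---|---|---|---|
| $\pi_0>1/6$ | 2 | $s^4\ln p$ | $p^2\ln p$ |
| $\omega_4<\pi_0\le1/6$ | 3 | $s^6\ln p$ | $p^3\ln p$ |
| $\omega_5<\pi_0\le\omega_4$ | 4 | $s^8\ln p$ | $p^4\ln p$ |

The balanced three-cluster designs of Chang et al. (2018) fall in the first row, and their six-cluster design in the second. Twenty clusters of equal size also fall in the second row. Plugging in centres estimated at the general rate $n^{-1/(4K)}$ would there call for $s^{40}$ observations, against $s^6\ln p$ in Theorem 2. The exponents are worst-case values over the class, and particular mixtures can be easier.

The sparse lower bound uses the fact that the within-cluster variances are unknown, as they are for standardized data. Under the normalization $\Sigma_{jj}=1$, marginal variances reveal the relevant features sooner. Clustering is still costly there. When $p=s$, the models in the proof of Theorem 4 have a known support and a known constant diagonal, and the lower bound is $(s/\ln^2s)^q$.

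## 4. Conclusion and Future Work

For Gaussian mixtures with an unknown common covariance, boundedly many components, weights bounded below and fixed separation along an $s$-sparse subspace, $O(\min(s^2,p)^q\ln p)$ observations suffice in polynomial time. The exponent matches the statistical-query and low-degree lower bounds. Beyond that sample size, the missing labels cost only a constant factor in estimating the centres and selecting the features.

Several of our constants come from compactness and are not explicit, and we have not studied finite-sample performance. It would be useful to let the number of clusters grow, to allow unequal covariances, and to treat non-Gaussian noise, for which (2.3) fails.

## Supplementary Materials

Throughout, $g$ denotes a standard normal variable or vector that is independent of everything else.

### S1. Two lemmas on cumulants

**Lemma 1.** *For all $a,b\in\mathcal E$,*
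$$\max_{3\le m\le2q}|\kappa_m(a)|^{1/m}\ge c_0\|a\|,\qquad |\kappa_m(a;b)|\le C\|a\|^{m-1}\|b\|\quad(m\le2K_0),$$
*where $c_0>0$ depends only on $K_0$ and $\pi_0$.*

*Proof.* The second bound follows from $|a|\le\|a\|/\sqrt{\pi_0}$. For the first, homogeneity and compactness in $(\pi,a)$ reduce the claim to this: no $a$ with $\|a\|=1$ has the first $2q$ moments of $g$. We use an argument of Chebyshev–Markov type.

Suppose that $a$ has these moments, and put $r=q+1$. Then $\mathbb EP(a)=\mathbb EP(g)$ for all polynomials of degree at most $2r-2$. The law of $a$ has at least $r$ atoms, since otherwise a nonzero polynomial $P$ of degree at most $r-1$ would have $\mathbb EP(a)^2=0$. Hence $r\le K_0$.

Let $y$ be the largest zero of $\mathrm{He}_r$. The polynomial $\mathrm{He}_r(x)^2/(x^2-y^2)$ has degree $2r-2$ and, by orthogonality, Gaussian mean zero. On $(-y,y)$ it is negative except at $r-2$ points. So $a$ has an atom outside $(-y,y)$, and after a change of sign $\mathbb P(a\ge y)\ge\pi_0$.

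Let $P$ be the polynomial of degree $r-1$ that equals $1$ at $y$ and $0$ at the other zeros of $\mathrm{He}_r$. Then $P\ge1$ on $[y,\infty)$, so $\pi_0\le\mathbb EP(a)^2=\mathbb EP(g)^2$. The right side is the Gauss–Hermite weight at $y$.

That weight is $\omega_r$. Indeed, the weights are proportional to $\mathrm{He}_r'(x)^{-2}$ at the nodes, and $\mathrm{He}_r'^2+r\mathrm{He}_r^2$ increases with $|x|$ because its derivative is $2x\mathrm{He}_r'^2$. Thus $r\le K_0$ and $\omega_r\ge\pi_0$, contradicting (2.4). ∎

**Lemma 2.** *Let $n\ge CL$. Consider at most $Cp^2$ cumulants $\kappa_m(f;h)$, with $3\le m\le2K_0$ and $\|f\|,\|h\|\le C$, fixed independently of a batch. With probability at least $1-\alpha/C$, all their estimates from that batch have error at most $\tau=C'\sqrt{L/n}$.*

*Proof.* Each $f$ is a bounded variable plus a Gaussian one, so its moments are bounded. An empirical cumulant is translation invariant and is a polynomial in sample moments. By Chebyshev's inequality, its error on one block is at most $\tau$ with probability at least $3/4$. By Hoeffding's inequality, the median of $B$ blocks fails with probability at most $e^{-B/8}$. Take $B$ to be a large multiple of $L$ and use a union bound. ∎

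Every $f\in\mathcal H$ is sub-Gaussian with parameter $C\|f\|$. By Bernstein's inequality we may therefore work on an event, of probability at least $1-\alpha/C$, on which the rescaled features satisfy
$$\tfrac14\le\mathrm{Var}(x_j)\le1,\qquad \max_{i,j}|\hat T_{ij}-\mathrm{Cov}(x_i,x_j)|\le\tau,\tag{S.1}$$
and their sample means have error at most $\tau$. We also assume the conclusion of Lemma 2 for every batch. By translation invariance, we take $\mathbb E\mathbf x=0$ in the analysis.

### S2. Proof of Theorem 1

Let $\eta$ be a small constant and put $\delta=(\tau/\eta)^{1/(2q)}$. Then $\delta\le1$ because $n\ge CL$. Since $|\gamma_{jt}|\le1$, a round at most doubles both $\max_j\|f_j\|$ and
$$\sigma=\max_j\|\bar f_j\|.$$
In particular, Lemma 2 applies in every round to all pairs $(f_i,f_j)$.

We claim the following. If $\sigma\ge\delta$ at the start of each of the first $t\le K-1$ rounds, then after these rounds all profiles $\bar f_j$ are within $C_t\eta\delta$ of a subspace $\mathcal E_t\subset\mathcal E$ of dimension $K-1-t$. Here $C_t$ does not depend on $\eta$.

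The claim is trivial for $t=0$. Assume it for some $t<K-1$, and suppose $\sigma\ge\delta$ at the start of round $t+1$. For every order $m\le2q$,
$$\tau=\eta\delta^{2q}\le\eta\delta\sigma^{m-1}\le\eta\sigma^m.\tag{S.2}$$
So each $|\hat\kappa_m(f_j)|^{1/m}$ has error at most $\eta^{1/(2q)}\sigma$. By (2.3) and Lemma 1, the chosen pair $(i,m)$ satisfies $|\kappa_m(\bar f_i)|\ge(c_0\sigma/2)^m$ when $\eta$ is small.

Define the linear functional $w(b)=\kappa_m(\bar f_i;b)/\sigma^{m-1}$ on $\mathcal E$. It satisfies $\|w\|\le C$ and $|w(\bar f_i)|\ge c\sigma$. The projection $b$ of $\bar f_i$ on $\mathcal E_t$ has $\|b\|\le\sigma$ and
$$|w(b)|\ge c\sigma-CC_t\eta\delta\ge c\sigma/2.$$
Hence the restriction of $w$ to $\mathcal E_t$ has norm at least $c/2$.

The updated profiles are within $2C_t\eta\delta$ of $\mathcal E_t$. Since $\hat\lambda_j-\gamma_{j,t+1}\hat\lambda_{i'}=0$, (S.2) also gives
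$$|w(\bar f_j-\gamma_{j,t+1}\bar f_{i'})|\le2\tau/\sigma^{m-1}\le2\eta\delta.$$
They are therefore within $C_{t+1}\eta\delta$ of $\mathcal E_{t+1}=\mathcal E_t\cap\ker w$, where $C_{t+1}=2C_t+(2/c)(2+2CC_t)$. This proves the claim.

Now $\mathcal E_{K-1}=\{0\}$, and $C_{K-1}\eta<1$ for small $\eta$. So $\sigma<\delta$ at some time no later than the end of round $K-1$, and $\sigma\le2^{K_0}\delta$ at termination. The final $f_j$ equals $x_j-\sum_t\gamma_{jt}h_t$, so
$$\max_j\Big\|\bar x_j-\sum_t\gamma_{jt}\bar h_t\Big\|\le2^{K_0}\delta.\tag{S.3}$$
Evaluating at $z=k$ proves the theorem with $u=(\bar h_t(k))_t$. ∎

### S3. From a good subspace to clusters and features

Let $e(z)\in\mathbb R^{K-1}$ list an orthonormal basis of $\mathcal E$, chosen continuously in $\pi$. Then $\|e(k)\|\le\pi_0^{-1/2}$. If $Y$ lists an orthonormal basis of a subspace $\mathcal A$, then
$$Y=Me(z)+(I-MM^\top)^{1/2}g,\qquad M=\mathbb E\{Ye(z)^\top\}.\tag{S.4}$$
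Put $Q_{\mathcal A}=M^\top M$. We have $0\preceq Q_{\mathcal A}\preceq I$ and
$$(a^\top Q_{\mathcal A}a)^{1/2}=\max_{f\in\mathcal A,\ \|f\|\le1}\mathbb E\{f\,a^\top e(z)\}.\tag{S.5}$$
The subspace is $\Delta$-separating exactly when $\|Q_{\mathcal A}^{1/2}(e(k)-e(l))\|\ge1/\Delta$ for all $k\ne l$. Regularity adds the condition $Q_{\mathcal A}\preceq\Delta^2(1+\Delta^2)^{-1}I$.

**Lemma 3.** *If $Q=M^\top M\prec I$, the Bayes error in (S.4) is a function $r(Q)$ of $\pi$ and $Q$ only. It is continuous in $(\pi,Q)$ and nonincreasing in $Q$.*

*Proof.* The statistic $M^\top(I-MM^\top)^{-1}Y$ is sufficient for $z$. Given $z$, it has law $\mathcal N(Ge(z),G)$ with $G=(I-Q)^{-1}-I$. This experiment is equivalent to $\mathcal N(G^{1/2}e(z),I)$, which gives continuity. The matrix $G$ increases with $Q$. The experiment with $G_1+G_2$ is equivalent to two independent experiments with $G_1$ and $G_2$, since their sum is sufficient. This gives monotonicity. ∎

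The next lemma specifies Steps 3 and 4 of Algorithm 2.

**Lemma 4.** *There is $\eta_0>0$, depending only on $K_0,\pi_0,\Delta,\epsilon$, with the following property. Let $\mathcal A$ be $\Delta$-separating. Suppose we are given a subspace $\hat{\mathcal A}$ of dimension at most $d_0$ with*
$$Q_{\hat{\mathcal A}}\succeq Q_{\mathcal A}-\eta_0I.\tag{S.6}$$
*Then $n\ge CL$ fresh observations yield the conclusions of Theorem 2 in polynomial time, with probability at least $1-\alpha/3$. The constants may depend on $d_0$.*

*Proof. Smoothing.* Write $Q=Q_{\mathcal A}$ and $\hat Q=Q_{\hat{\mathcal A}}$, and let $\rho\le1/2$ be a small constant. If $\mathcal A$ is regular, Lemma 3 and uniform continuity give
$$r((1-\rho)\hat Q)\le r((1-\rho)\hat Q+\eta_0I)+\frac\epsilon4\le r((1-\rho)Q)+\frac\epsilon4\le R(\mathcal A)+\frac\epsilon2.\tag{S.7}$$
Here we choose $\rho$ first and then $\eta_0\le\rho/2$. We also take $\eta_0$ so small that (S.6) makes $\hat{\mathcal A}$ $2\Delta$-separating.

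Whitening on one batch produces $\hat Y=AY+b$, where $Y$ is an orthonormal basis of $\hat{\mathcal A}$. Except with probability $Ce^{-cn}$, the quantity $\|A-I\|+\|b\|$ is below any prescribed constant. Put
$$W=\sqrt{1-\rho}\,\hat Y+\sqrt\rho\,g.$$
The Bayes error of $W$ is then at most $r((1-\rho)\hat Q)+\epsilon/4$. Its law is a Gaussian mixture whose parameter lies in the following compact set $\Theta$:

- there are at most $K_0$ components, with weights at least $\pi_0$;
- the centres have norm at most $2\pi_0^{-1/2}$ and mutual distances at least $1/(4\Delta)$;
- the common covariance lies between $\rho I$ and $2I$.

*Fitting.* Apply the minimum distance estimate to a fine finite net of $\Theta$. Its $L_1$ error is at most three times that of the best net point, plus four times the largest error of the empirical measure on a fixed finite family of sets (Devroye and Lugosi (2001, Chapter 6)). So this error is below any prescribed constant, except with probability $Ce^{-cn}$.

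Finite Gaussian mixtures are identifiable (Yakowitz and Spragins (1968)). By compactness, the fit therefore has $K$ components and, after relabelling, is within any prescribed constant of the true parameter. In particular, the fitted and true joint laws of $(W,z)$ are within $\epsilon/8$ in total variation. The fitted Bayes rule then loses at most $\epsilon/4$, and (S.7) gives (iii).

*A nondegeneracy property.* For positive weights $\pi$ and distinct nodes $u_1,\dots,u_K$, let
$$\Psi(\pi,u)=(\kappa_m(u_z))_{3\le m\le2K}.$$
We claim that the derivative of $\Psi$ vanishes only along common translations of the nodes.

Suppose it vanishes along $(\dot\pi,\dot u)$, where $\sum_k\dot\pi_k=0$. The corresponding derivative of $\ln\sum_k\pi_ke^{tu_k}$ is then $c_1t+c_2t^2+O(t^{2K+1})$. Multiply by $\sum_k\pi_ke^{tu_k}$ and apply $P(d/dt)$ at $t=0$. For every polynomial $P$ of degree at most $2K$, this gives
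$$\sum_k\big\{\dot\pi_kP(u_k)+\pi_k(\dot u_k-c_1)P'(u_k)-c_2\pi_kP''(u_k)\big\}=0.$$
The choice $P(x)=\prod_k(x-u_k)^2$ shows that $c_2=0$. Hermite interpolation then gives $\dot\pi=0$ and $\dot u_k=c_1$ for all $k$, as claimed.

*Estimating the centres.* Choose a unit vector $v$ along which the fitted centres are at least $c$ apart. A uniformly random direction has this property with positive probability, for some $c$ depending only on $K_0,\Delta,d_0$. Put $f=v^\top W$ and $u_k=\mathbb E(f\mid z=k)-\mathbb E(f\mid z=1)$. The nodes $u_k$ are at least $c/2$ apart. The pair $(f,\mathbf x)$ again follows a model (2.2), so (2.3) and Lemma 2 apply to it.

The parameter $\vartheta=(\pi,u)$, with $u_1=0$, lies in a compact set on which the derivative of $\Psi$ is injective. Hence there is a constant $r_0>0$ such that
$$\|\Psi(\vartheta')-\Psi(\vartheta)\|\ge c\|\vartheta'-\vartheta\|\qquad\text{whenever }\|\vartheta'-\vartheta\|\le r_0.$$
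The fit supplies a point within $r_0/4$ of $\vartheta$. On a grid of mesh $n^{-1/2}$ in the ball of radius $r_0/2$ about that point, minimize the distance between $\Psi$ and the cumulants of $f$ estimated from a fresh batch. The minimizer satisfies $\|\hat\vartheta-\vartheta\|\le C\tau$.

By (2.3), the vector $a=(\mu_{kj})_k$ solves the linear system
$$\sum_k\pi_ka_k=0,\qquad \kappa_m(u_z;a_z)=\kappa_m(f;x_j),\quad 3\le m\le2K.\tag{S.8}$$
Now $m\kappa_m(u_z;a_z)$ is the derivative of $\kappa_m(u_z)$ along $\dot u=a$. By the claim, the matrix of (S.8) is injective. By compactness, its smallest singular value is at least $c$.

Solve (S.8) by least squares, using $\hat\vartheta$ and the estimated cumulants. The matrix and the right side have errors $O(\tau)$, and $\|a\|\le C$. So $\|\hat a-a\|\le C\tau$, simultaneously for all $j$. Adding the sample mean of $x_j$ gives (i).

Finally, $(\sum_k\hat\pi_k\hat a_k^2)^{1/2}$ is within $C_1\tau$ of $\|\bar x_j\|$, and $\sigma_j/2\le\|\bar x_j\|\le\sigma_j$ by (S.1). Selecting $j$ when this estimate exceeds $C_1\tau$ gives (ii). ∎

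### S4. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* By Lemma 4, it suffices to establish (S.6) with $d_0$ bounded. Put $\eta=\eta_0/10$. Delete linearly dependent columns of $\Gamma$, leaving $d<K_0$ columns. Then $\mathcal Z=\Gamma^\top\mathcal B$ is a symmetric convex body in $\mathbb R^d$.

We first specify Step 2, which builds a kernel of $\mathcal Z$ in the sense of Agarwal, Har-Peled and Varadarajan (2004). For $i=1,\dots,d$, choose $u_i\ne0$ orthogonal to $\zeta_1,\dots,\zeta_{i-1}$, and let $\zeta_i$ maximize $u_i^\top\zeta$ over $\mathcal Z$. The $\zeta_i$ form a basis. If $\sum_ic_i\zeta_i\in\mathcal Z$, taking the inner product with $u_i$ gives $|c_i|\le1+\sum_{l>i}|c_l|$. So in this basis, $\mathcal Z$ lies between the $\ell_1$ balls of radii $1$ and $2^d$.

In these coordinates, maximize over $\mathcal Z$ each functional in an $\eta2^{-d-1}$-net of the $\ell_\infty$ unit sphere. This yields a set $\mathcal B_0\subset\mathcal B$ of bounded size with
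$$\max_{\beta\in\mathcal B_0}u^\top\Gamma^\top\beta\ge(1-\eta)\max_{\beta\in\mathcal B}u^\top\Gamma^\top\beta\qquad\text{for every }u.\tag{S.9}$$
Let $\hat{\mathcal A}$ be the span of the variables $\beta^\top\mathbf x$ with $\beta\in\mathcal B_0$.

Fix a unit vector $a$ and put $\nu=\mathbb E\{\mathbf x\,a^\top e(z)\}$. By (S.3), some $u$ satisfies $\|\nu-\Gamma u\|_\infty\le C(L/n)^{1/(4q)}$. Since $n\ge Cs^{2q}L$, this bound and (S.1) give
$$|\beta^\top(\nu-\Gamma u)|\le\eta,\qquad|\beta^\top\hat T\beta-\mathrm{Var}(\beta^\top\mathbf x)|\le\eta\qquad\text{whenever }\|\beta\|_1\le2\sqrt s.$$

Let $\beta^\top\mathbf x$ attain the maximum in (S.5) for $\mathcal A$, and call that maximum $b\in[0,1]$. By sparsity and (S.1), we may take $\|\beta\|_1\le2\sqrt s$. Thus $\beta/(1+\eta)\in\mathcal B$. By (S.9), some $\hat\beta\in\mathcal B_0$ satisfies
$$\hat\beta^\top\nu\ge(1-\eta)\Big(\frac b{1+\eta}-\eta\Big)-\eta\ge b-4\eta,\qquad\mathrm{Var}(\hat\beta^\top\mathbf x)\le1+\eta.$$
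By (S.5), $(a^\top Q_{\hat{\mathcal A}}a)^{1/2}\ge b-5\eta$. Hence $a^\top Q_{\hat{\mathcal A}}a\ge a^\top Q_{\mathcal A}a-10\eta$, which is (S.6). ∎

*Proof of Corollary 1.* Replacing $\mathcal A$ by the span of the coordinates of $M^\top Y$ leaves $Q_{\mathcal A}$ unchanged. So we may assume $\dim\mathcal A\le K-1$.

After rescaling, each member of an orthonormal basis of $\mathcal A$ lies in the convex hull of $0$ and the variables $\pm2\sqrt s\,x_j$. Sampling from the convex combination (Maurey's argument) shows that it is within $\eta$, in norm, of an average of $\lceil4s/\eta^2\rceil$ of these variables. Treat all such averages as features. They follow a model (2.2) whose dimension $p'$ satisfies $\ln p'\le Cs\ln(2p)$.

For small $\eta$, the approximating features span a $2K_0$-sparse subspace $\mathcal A'$ with $\|Q_{\mathcal A'}-Q_{\mathcal A}\|\le C\eta$. This subspace is $2\Delta$-regular, and $R(\mathcal A')\le R(\mathcal A)+\epsilon/2$ by Lemma 3. Apply Theorem 2 to the new features with $\epsilon/2$. ∎

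### S5. Proof of Theorem 3

Since $Q_{\mathcal H}\succeq Q_{\mathcal A}$, it suffices by Lemma 4 to find a subspace of bounded dimension that satisfies (S.6) with $\mathcal H$ in place of $\mathcal A$. We may assume $\dim\mathcal H=p$. Let $\theta$ be a small constant.

Whitening on a first batch gives $\hat Y=AY+b$, where $Y$ is a suitable orthonormal basis of $\mathcal H$, as in (S.4). Since $n\ge Cp^2$, Chebyshev's inequality gives $\|A-I\|_F+\|b\|\le\theta$ with probability at least $1-\alpha/4$. Condition on this event. Given $z=k$, we have $\hat Y=\nu_k+Vg$ with $V^2=I+D$, where
$$\|\nu_k-Me(k)\|+\|D+MM^\top\|_F\le C\theta.\tag{S.10}$$
In particular, $\|\nu_k\|$, $\|D\|_F$ and $\|V\|$ are bounded.

*Hermite tensors.* Define symmetric tensors $H_m(y)$ by
$$e^{t^\top y-\|t\|^2/2}=\sum_m\langle H_m(y),t^{\otimes m}\rangle/m!.$$
At $y=\nu_k+Vg$, the left side factors as $e^{t^\top Vg-\|Vt\|^2/2}\,e^{t^\top\nu_k+t^\top Dt/2}$. So $H_m(\hat Y)$ is a fixed linear combination of symmetrizations of the tensors
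$$V^{\otimes i}H_i(g)\otimes\nu_k^{\otimes j}\otimes D^{\otimes l},\qquad i+j+2l=m.$$
Because $\mathbb E\langle B,H_i(g)\rangle^2\le i!\|B\|_F^2$, it follows that for every tensor $B$ and every $m\le2q$,
$$\mathbb E\langle B,H_m(\hat Y)\rangle^2\le C\|B\|_F^2.\tag{S.11}$$

Only the terms with $i=0$ contribute to the mean. Put $T_m=\mathbb EH_m(Y)$ and $\bar T_m=\mathbb EH_m(\hat Y)$, viewed as $p\times p^{m-1}$ matrices. Then $\|T_m\|_F\le C$, the columns of $T_m$ lie in the column space of $M$, and (S.10) gives $\|\bar T_m-T_m\|_F\le C\theta$.

*The estimator.* For $3\le m\le2q$, average $H_m(\hat Y)$ over each of two further batches, obtaining $\bar T_m+E$ and $\bar T_m+E'$. Put
$$\hat S_m=(\bar T_m+E)(\bar T_m+E')^\top.$$

We use the following inequality of Tropp (2016). For independent centred $d_1\times d_2$ matrices $Z_i$, with $\ell=\ln(d_1+d_2)$,
$$\mathbb E\Big\|\sum_iZ_i\Big\|^2\le C\ell\max\Big\{\Big\|\sum_i\mathbb EZ_iZ_i^\top\Big\|,\Big\|\sum_i\mathbb EZ_i^\top Z_i\Big\|\Big\}+C\ell^2\,\mathbb E\max_i\|Z_i\|^2.$$
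Apply it to copies of $Z=(H_m(\hat Y)-\bar T_m)B^\top$, where $B$ is a fixed matrix with $p^{m-1}$ columns and at most that many rows. By (S.11),
$$\|\mathbb EZZ^\top\|\le C\|B\|_F^2,\qquad\|\mathbb EZ^\top Z\|\le Cp\|B\|^2,\qquad\mathbb E\|Z\|_F^2\le Cp\|B\|_F^2.$$
Given $z$, the entries of $Z$ are Gaussian polynomials of bounded degree. Hypercontractivity therefore gives $\mathbb E\|Z\|_F^8\le C(\mathbb E\|Z\|_F^2)^4$, so $\mathbb E\max_i\|Z_i\|^2\le Cn^{1/4}p\|B\|_F^2$. Since $p\le\sqrt n$, we obtain
$$\mathbb E\|EB^\top\|^2\le C\ln(ep)\,\frac{\|B\|_F^2+p\|B\|^2}{n}.\tag{S.12}$$

The same bound holds for $E'$, and $B=I$ gives $\mathbb E\|E'\|^2\le Cp^{m-1}\ln(ep)/n$. Next take $B=E'$ in (S.12), using independence and $\|E'\|_F^2\le p\|E'\|^2$. This gives
$$\mathbb E\|EE'^\top\|^2\le Cp^m\ln^2(ep)/n^2.$$
Taking $B=\bar T_m$ bounds the mean squared norm of each cross term by $Cp\ln(ep)/n$. Since $n\ge Cp^q\ln(ep)$, Markov's inequality shows that, with probability at least $1-\alpha/4$,
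$$\|\hat S_m-T_mT_m^\top\|\le C\theta,\qquad3\le m\le2q.\tag{S.13}$$

*The subspace.* Let $U$ be spanned by the leading $\min(p,K_0-1)$ left singular vectors of each $\hat S_m$. The rank of $T_m$ is at most $K-1$. So (S.13) implies $\|T_m^\top u\|^2\le C\theta$ for every unit vector $u\perp U$, and hence
$$|\mathbb E\,\mathrm{He}_m(u^\top Y)|=|\langle T_m,u^{\otimes m}\rangle|\le C\sqrt\theta,\qquad3\le m\le2q.$$

In law, $u^\top Y=a+\sqrt{1-\|a\|^2}\,g$, where $a\in\mathcal E$ is its profile and $\|a\|=\|M^\top u\|$. The displayed expectations are continuous in $(\pi,a)$. If they all vanish, then $u^\top Y$ has the first $2q$ Gaussian moments, and $a=0$ by (2.3) and Lemma 1. By compactness, $\|M^\top u\|\le\eta_0/4$ when $\theta$ is small.

Put $\hat{\mathcal A}=\{u^\top AY:u\in U\}$, and let $P_U$ be the projection on $U$. By (S.5), for every unit vector $v$,
$$(v^\top Q_{\hat{\mathcal A}}v)^{1/2}\ge\|P_UMv\|-C\theta\ge\|Mv\|-\eta_0/2.$$
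This gives (S.6). ∎

### S6. Proof of Theorem 4

*The prior.* Let $a(z)$ follow the $q$-point Gauss–Hermite rule. By (2.4), its weights are admissible in (2.2). For a unit vector $v$ and $\theta\in[1/2,1)$, put
$$\mu_k=\sqrt\theta\,a(k)v,\qquad\Sigma=I-\theta vv^\top.$$
The total covariance is $I$. Take $s$ disjoint blocks of $\lfloor p/s\rfloor$ coordinates. In each block, independently, choose one coordinate at random and give it the value $\pm s^{-1/2}$ with a random sign. All other coordinates of $v$ are zero.

The span $\mathcal A$ of $v^\top\mathbf x$ is $s$-sparse, and $\sigma_j^2=\theta/s$ on the support of $v$. Fix $\theta$ so close to $1$ that $R(\mathcal A)\le\epsilon$. The nodes are distinct, so $\mathcal A$ is $\Delta$-regular for some constant $\Delta$.

The variable $v^\top\mathbf x$ has the first $2q-1$ Gaussian moments and a bounded density ratio with respect to $\mathcal N(0,1)$. The density ratio of $\mathbf x$ with respect to $\mathcal N(0,I_p)$ is therefore
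$$\Lambda_v=1+\sum_{m\ge2q}c_m\frac{\mathrm{He}_m(v^\top\mathbf x)}{\sqrt{m!}},\qquad\sum_mc_m^2\le\chi,$$
for a constant $\chi\ge1$. With $\varrho=v^\top v'$,
$$\mathbb E_0(\Lambda_v-1)(\Lambda_{v'}-1)=\sum_{m\ge2q}c_m^2\varrho^m\le\chi|\varrho|^{2q}.\tag{S.14}$$

Fix $v'$ in the support of the prior. Then $s\varrho$ is a sum of $s$ independent symmetric variables bounded by $1$, with total variance at most $2s^2/p$. Bernstein's inequality gives
$$\mathbb P\big(|\varrho|>3u/\sqrt N\big)\le2e^{-u},\qquad u\ge1.\tag{S.15}$$
Consequently $\mathbb E|\varrho|^d\le(Cd/\sqrt N)^d$ for all $d\ge1$.

*Part (i).* Since $n\ge1$, the hypothesis forces $N\to\infty$ and $s\to\infty$. Answer each query $\phi$ by $b_0=\mathbb E_0\phi$ as long as this is valid.

Let $b_v$ be the true mean and put $d_v=b_v-b_0$. If $b_0$ is not valid, then $|d_v|>1/n$ and
$$\mathrm{Var}_0\phi\le b_0(1-b_0)\le b_v(1-b_v)+|d_v|\le2nd_v^2.$$
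Let $F$ be the set of $v$ for which $b_0$ is not valid and $d_v>0$, and suppose $\mathbb P(F)>0$. Then $\mathrm{Var}_0\phi>0$. Apply the Cauchy–Schwarz inequality to $\mathbb E(d_v\mid F)=\mathrm{Cov}_0\{\phi,\mathbb E(\Lambda_v\mid F)\}$, and use (S.14) and (S.15):
$$\frac1{2n}\le\chi\,\mathbb E\big(|\varrho|^{2q}\mid v,v'\in F\big)\le\chi\Big\{\frac{(3u)^{2q}}{N^q}+\frac{2e^{-u}}{\mathbb P(F)}\Big\}.$$
Take $u=(A+q+1)\ln p$. For small $c$, the first term on the right contributes at most $1/(4n)$. So $\mathbb P(F)\le8\chi ne^{-u}\le8\chi p^{-A-1}$. The case $d_v<0$ is the same.

Condition on the algorithm's own randomness. A union bound over the $p^A$ queries shows that, with probability tending to one, the output equals a pair $(\psi,S)$ that does not depend on $v$. If $p\ge2s$, then $\mathbb P(S=S^*)\le2^{-s}\to0$.

The density ratio of $\mathbf x$ given $z=k$ is also a bounded function of $v^\top\mathbf x$. It therefore satisfies (S.14) with the bound $C|\varrho|$. Fix labels $k,l$ and $t>0$, and let $F$ now be the set of $v$ with $\mathbb P_v(\psi=l\mid z=k)>\mathbb P_0(\psi=l)+t$. The Cauchy–Schwarz inequality gives
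$$t^2\,\mathbb P(F)^2\le C\,\mathbb E|\varrho|\to0.$$
Hence, with probability tending to one, under every relabelling the accuracy of $\psi$ is at most
$$\sum_k\pi_k\mathbb P_0(\psi=k)+o(1)\le\max_k\pi_k+o(1).$$

*Part (ii).* We bound the low-degree likelihood ratio (see Kunisky, Wein and Bandeira (2019)). Let $\Lambda^{\le D}$ be the projection, under $\mathbb P_0$, of the prior-averaged density ratio of the sample on polynomials of degree at most $D$. By the Hermite expansion, $\mathbb E_0(\Lambda^{\le D})^2$ is the expectation of
$$\Big(1+\sum_{m\ge2q}c_m^2\varrho^m\Big)^n$$
truncated at degree $D$ in $\varrho$. The coefficient of $\varrho^d$ is at most $\sum_{t\le d/(2q)}(n\chi)^t/t!\le e(n\chi)^{d/(2q)}$. Therefore
$$\mathbb E_0(\Lambda^{\le D}-1)^2\le e\sum_{d=1}^D\Big\{\frac{CD(n\chi)^{1/(2q)}}{\sqrt N}\Big\}^d\to0.$$
Since $\mathbb E_1P-\mathbb E_0P=\mathrm{Cov}_0(P,\Lambda^{\le D})$, the Cauchy–Schwarz inequality completes the proof. ∎
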